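# Optimal Neural Approximations of Relaxed ε-Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed $\varepsilon$-kernels let a neural network of fixed size summarize a point cloud of any cardinality. Chen, Ciolli, Sidiropoulos and Wang gave a one-block Sumformer for such kernels of $\alpha$-fat clouds in $\mathbb R^d$. It has $O((\alpha\varepsilon)^{-(d-1)})$ output points and an unquantified number of parameters. We determine the optimal model complexity of this architecture with ReLU activations: for fixed $d\ge2$ it is $\Theta(\varepsilon^{-(d-1)/2}+\log(1/\alpha))$. The optimal network outputs $O(\varepsilon^{-(d-1)/2})$ points, independently of $\alpha$. For inputs with $b$-bit coordinates, size $O(\varepsilon^{-(d-1)/2}+b)$ suffices with *no fatness assumption*. We also find the exact trade-off between size and the number of blocks. For fixed $\alpha\le1/2$ and a fixed number $L$ of blocks, the optimal size is $\Theta(\varepsilon^{-\gamma_L})$, where $\gamma_L=\frac{d-1}{2}\big/\big(1-(\frac2{d+1})^L\big)$. In particular, one block costs $\Theta(\varepsilon^{-(d+1)/2})$. The lower bounds allow arbitrary real weights and exact arithmetic.

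## 1 Introduction

A neural model can solve a geometric problem on inputs of every size only if one finite set of parameters works for all of them. Chen, Ciolli, Sidiropoulos and Wang [8] obtain such *bounded model complexity* for extent measure problems by aligning a Sumformer [2] with the $\varepsilon$-kernel technique [1]. Their network scores the input points and returns $k$ weighted averages, which preserve every directional width up to a factor $1-\varepsilon$.

Their main theorem [8, Theorem 3.4] states that one Sumformer block, of complexity depending only on $\varepsilon,\alpha,d$, suffices for all $\alpha$-fat clouds. The construction has $k=O((\alpha\varepsilon)^{-(d-1)})$. Its internal networks come from universal approximation, so no parameter count is given, and the authors list the dependence on fatness as a limitation. We ask how large the network must be, what thin inputs cost, and how much additional blocks help.

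**New work.** We answer these questions for ReLU Sumformers with the readout of [8]. Throughout, $d\ge2$ is fixed and $\varepsilon,\alpha\in(0,1/2]$.

| Result | Blocks | Output points | Size |
|---|---|---|---|
| [8] | $1$ | $O((\alpha\varepsilon)^{-(d-1)})$ | not quantified |
| [8] combined with [13] | $1$ | $O((\alpha\varepsilon)^{-(d-1)})$ | $O((\alpha\varepsilon)^{-d})$ |
| Theorem 3.3(a) | $1$ | $O((\alpha\varepsilon)^{-(d-1)/2})$ | $O((\alpha\varepsilon)^{-(d+1)/2})$, optimal in $\varepsilon$ |
| Theorem 3.3(a) | fixed $L$ | $O((\alpha\varepsilon)^{-(d-1)/2})$ | $O((\alpha\varepsilon)^{-\gamma_L})$, optimal in $\varepsilon$ |
| Theorem 3.1 | $O(\log\log\frac4\varepsilon+\log\frac1\alpha)$ | $\Theta(\varepsilon^{-(d-1)/2})$ | $\Theta(\varepsilon^{-(d-1)/2}+\log\frac1\alpha)$ |

**Networks of optimal size.** Our smallest network spends a constant number of parameters per output point, plus $O(\log(1/\alpha))$ parameters to normalize the input. It estimates nearest-neighbor distances on successively finer grids, predicting each grid from the previous one by a fixed interpolation. These predictions can be wrong, but they are accurate wherever an extreme point needs them.

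**Matching lower bounds.** With $L$ blocks, the latent dimension alone must be $\Omega(\varepsilon^{-\gamma_L})$, however large the internal networks are. With any number of blocks, $\Omega(\log(1/\alpha))$ ReLU units are needed. Thus no single ReLU Sumformer handles all real inputs.

**Related work.** The kernel size $\Theta(\varepsilon^{-(d-1)/2})$ is classical [1, 6, 9]. We use the construction of Chan [7] and Yu et al. [19], which takes nearest neighbors of points on a surrounding surface. Our normalization follows the successive extreme point idea of Barequet and Har-Peled [3]. Second-order regularity is also the source of the exponent $(d-1)/2$ in Bronshtein's entropy bound for convex sets [5].

The closest neural result besides [8] is due to Rosenbluth, Tönshoff and Grohe [13]. They approximate the maximum of any number of values in $[0,1]$ to error $\delta$ with a sum-aggregation network of size $O(1/\delta)$. Applying this in each direction used by [8] gives the second row of the table. Our Lemma A.2 is a variant of their result, and our one-block upper bound combines it with the nearest-neighbor construction. The multi-block bounds and the lower bounds require further ideas. Our arithmetic uses the folding technique of Telgarsky [16] and Yarotsky [18]; see also [10].

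Latent dimension lower bounds [15, 17] and approximation rates [14] for set networks are usually stated in terms of the input cardinality. Bhattacharyya [4] performs binary search across blocks and proves multi-block lower bounds when sums are noisy. Turnstile sketches for kernels [11, 20] also aggregate linearly, with space depending on the coordinate range. Our bounds hold uniformly over the cardinality and for exact real sums. The lower bound proofs draw on round elimination [12], the pigeonhole argument of Siegel's lemma, and the piecewise polynomial dependence on multiplicities used in [13].

## 2 Preliminaries

**Point clouds and kernels.** Let $\mathbb C_d=[-1,1]^d$. A *point cloud* $P$ is a nonempty finite sequence in $\mathbb C_d$, with repetitions allowed. Write $\mathrm{CH}(P)$ for its convex hull, and set
$$h_u(P)=\max_{p\in P}\langle u,p\rangle,\qquad \mathsf w_u(P)=h_u(P)+h_{-u}(P).$$
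The cloud is **$\alpha$-fat** if $o+\alpha\mathbb C_d\subseteq \mathrm{CH}(P)\subseteq o+\mathbb C_d$ for some $o$. In that case $\mathsf w_u(P)\ge2\alpha$ for all unit $u$. A set $Q\subseteq\mathrm{CH}(P)$ is a **relaxed $\varepsilon$-kernel** [8] if $\mathsf w_u(Q)\ge(1-\varepsilon)\mathsf w_u(P)$ for all $u$.

**Sumformers.** A block maps tokens $x_1,\dots,x_n$ to $\psi(x_1,Z),\dots,\psi(x_n,Z)$, where $Z=\sum_i\phi(x_i)$. We call $\phi(x_i)$ a *message* and $Z$ the *aggregate*. In a *ReLU Sumformer*, every $\phi$ and $\psi$ is a feed-forward ReLU network with real weights and affine outputs. As in [18], skip connections are allowed. The **size** is the total number of units and nonzero weights. The **latent dimension** $m\ge1$ is the largest dimension of an aggregate.

The last block gives each point scores $s_1(p),\dots,s_k(p)$. The readout of [8] returns $Q=\{q_1,\dots,q_k\}$, where
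$$q_c=\frac{\sum_{p\in P}(e^{s_c(p)}-1)\,p}{\sum_{p\in P}(e^{s_c(p)}-1)}.\tag{1}$$

**Definition 2.1.** *A ReLU Sumformer is an **$(\varepsilon,\alpha)$-network** if, for every $\alpha$-fat $P$, the denominators in (1) are nonzero and $Q$ is a relaxed $\varepsilon$-kernel of $P$. It is **robust** if, for every point cloud $P$, the denominators are nonzero, $Q\subseteq\mathrm{CH}(P)$, and*
$$\mathsf w_u(Q)\ge \mathsf w_u(P)-\varepsilon\max\{\mathsf w_u(P),\alpha\}\quad\text{for all unit }u.\tag{2}$$

Robustness implies the first property and also covers degenerate inputs. All our constructions are robust, whereas our lower bounds assume only the first property.

**Motivating example.** The proof in [8] replaces a maximum by an $\ell_p$ norm. On $n$ copies of $1/2$ this norm is $n^{1/p}/2$, so no fixed $p$ works for all $n$. Threshold sums avoid the problem. For every $n$, the sum $\sum_i\mathrm{ReLU}(x_i-\tau)$ is zero if $\max_i x_i\le\tau$, and is at least $\delta$ if $\max_i x_i\ge\tau+\delta$. Each threshold occupies one latent coordinate, so the task is to place as few thresholds as possible.

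## 3 Optimal neural approximations of relaxed ε-kernels

### 3.1 Model complexity

**Theorem 3.1.** *There is a robust $(\varepsilon,\alpha)$-network of size*
$$O_d\big(\varepsilon^{-(d-1)/2}+\log(1/\alpha)\big),$$
*with $k=O_d(\varepsilon^{-(d-1)/2})$ and $O_d(\log\log(4/\varepsilon)+\log(1/\alpha))$ blocks. Conversely, every $(\varepsilon,\alpha)$-network has size $\Omega_d(\varepsilon^{-(d-1)/2}+\log(1/\alpha))$ and $k=\Omega_d(\varepsilon^{-(d-1)/2})$.*

Since $\alpha$ enters only through a logarithm, fatness can be dropped for inputs of finite precision.

**Corollary 3.2.** *For every integer $b\ge1$, one ReLU Sumformer of size $O_d(\varepsilon^{-(d-1)/2}+b)$ outputs a relaxed $\varepsilon$-kernel with $O_d(\varepsilon^{-(d-1)/2})$ points for every point cloud with coordinates in $2^{-b}\mathbb Z$.*

To describe networks with few blocks, put
$$\theta=\frac2{d+1},\qquad a_j=\theta+\theta^2+\dots+\theta^j,\qquad \gamma_L=\frac1{a_L}=\frac{d-1}{2(1-\theta^L)},$$
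with $a_0=0$. The exponents decrease from $(d+1)/2$ towards $(d-1)/2$. In $\mathbb R^3$ they are $2,\frac43,\frac87,\dots$. We will use the identity
$$(d+1)a_j-2a_{j-1}=2.\tag{3}$$

**Theorem 3.3.** *For all integers $L,H\ge1$ there are robust $(\varepsilon,\alpha)$-networks with*

*(a) $L$ blocks, size $O_d(L(\alpha\varepsilon)^{-\gamma_L})$, and $k=O_d((\alpha\varepsilon)^{-(d-1)/2})$;*

*(b) $L+d(H+1)$ blocks, size $O_d(L\varepsilon^{-\gamma_L}+H\alpha^{-1/H})$, and $k=O_d(\varepsilon^{-(d-1)/2})$.*

Part (a) with $L=1$ strengthens [8, Theorem 3.4] within its one-block architecture.

### 3.2 A coarse-to-fine architecture

**Definition 3.4.** *Scores **select $P$ with slack $\sigma(\cdot)$** if they are nonnegative, every column $s_c$ is positive somewhere on $P$, and for every unit $u$ some column is positive only at points with $\langle u,p\rangle\ge h_u(P)-\sigma(u)$.*

For such scores, (1) gives convex combinations, and
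$$\mathsf w_u(Q)\ge\mathsf w_u(P)-\sigma(u)-\sigma(-u).\tag{4}$$
Our networks are built from two modules. The first achieves a small absolute slack.

**Proposition 3.5 (Refinement).** *Let $0=r_0\le r_1\le\dots\le r_L=r$ be integers. There is an $L$-block ReLU Sumformer with $k=O_d(2^{(d-1)r})$ and size*
$$O_d\Big(\sum_{j=1}^L2^{(d+1)r_j-2r_{j-1}}\Big)$$
*whose scores select every point cloud with slack $48d\,4^{-r}$.*

Intuitively, block $j$ works on a grid of about $2^{(d-1)r_j}$ sites. At each site it uses about $4^{r_j-r_{j-1}}$ thresholds to improve the precision from $4^{-r_{j-1}}$ to $4^{-r_j}$. The second module converts absolute slack into relative slack.

**Proposition 3.6 (Normalization).** *There is $c_d>0$ such that, for all $\beta,\eta\in(0,1/2]$ and integers $H\ge1$, some ReLU Sumformer with $d(H+1)$ blocks and size $O_d(H\beta^{-1/H}+\log(1/\eta))$ has the following property. Suppose $\mathsf w_u(P)\ge\beta$ for all unit $u$. Then its output tokens $z(p)$ lie in $\mathbb C_d$, and there is an invertible affine map $A$ with $\|z(p)-Ap\|\le\eta$ for all $p\in P$ and $\mathsf w_u(AP)\ge c_d$ for all unit $u$.*

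The constructions are in Appendix A.2.1. The converse in Theorem 3.1 is proved in Appendix A.2.2.

## 4 Lower bounds for neural approximations

The exponents in Theorem 3.3(a) cannot be improved for any $L$.

**Theorem 4.1.** *Every $(\varepsilon,\alpha)$-network with $L$ blocks has latent dimension*
$$m\ge\frac{(72d\,\varepsilon)^{-\gamma_L}}{20\cdot3^d\,2^LL^3}.$$

Hence for fixed $d,\alpha,L$, the optimal size and the optimal latent dimension are both $\Theta(\varepsilon^{-\gamma_L})$. In the plane, one ReLU block needs latent dimension $\Omega(\varepsilon^{-3/2})$, so the single latent coordinate per direction used in the proof of [8] is not enough.

The proof hides an extreme point from one block at a time. For each block, almost every candidate point can be added with almost no change to the aggregate, provided the multiplicities of a few points at no greater height are adjusted. Keeping such candidates outside the hull of those few points forces them into a thinner layer. After $L$ blocks, the remaining thickness is a lower bound on the error.

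**Theorem 4.2.** *Every $(\varepsilon,\alpha)$-network, with any number of blocks, has more than $\frac12\log_2\frac1{20\alpha}$ ReLU units.*

The number of blocks in Theorem 3.1 is also optimal in $\varepsilon$.

**Corollary 4.3.** *Fix $d$ and $\alpha$. As $\varepsilon\to0$, $(\varepsilon,\alpha)$-networks of size $O(\varepsilon^{-(d-1)/2})$ need $\Omega(\log\log(1/\varepsilon))$ blocks.*

The proofs are in Appendix A.2.2.

## 5 Conclusion and Limitations

A ReLU Sumformer can compute relaxed kernels with size proportional to the optimal kernel size, plus an unavoidable $\log(1/\alpha)$. For every fixed number of blocks, the optimal dependence on $\varepsilon$ is $\varepsilon^{-\gamma_L}$. The optimal dependence on $\alpha$ for a fixed number of blocks remains open. Our results concern expressivity in exact arithmetic and do not address training. Sizes count nonzero weights, so a dense implementation can be larger. Theorems 4.1 and 4.2 use piecewise linearity and clouds with repeated points.

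## A Technical Appendices

### A.1 Additional details from Section 3

We need two auxiliary networks. The first multiplies and divides. Its error is proportional to one of its inputs, which lets us sum errors over arbitrarily many tokens.

**Lemma A.1.** *For $M>0$ and an integer $N\ge0$ there is a ReLU network $G$ of size $O(N+1)$ such that, whenever $b>0$, $|a|\le b$ and $0\le c\le Mb$,*
$$|G(a,b,c)|\le c,\qquad |G(a,b,c)-ac/b|\le2^{-N}c.$$

*Proof.* For $s\ge0$ let $\mathrm{clip}(t;s)=\max\{-s,\min\{t,s\}\}$. This function is 1-Lipschitz in $s$. Put $G_0=0$ and
$$G_N(a,b,c)=\mathrm{clip}\Big(Ma;\ \tfrac12\big(c+G_{N-1}(2|a|-b,b,c)\big)\Big).$$
Note that $2|a|-b\in[-b,b]$. By induction, the second argument of the clip lies in $[0,c]$ and is within $2^{-N}c$ of $|a|c/b$. Since $M\ge c/b$, we have $\mathrm{clip}(Ma;|a|c/b)=ac/b$. Both bounds follow, and each level adds constant size. ∎

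Call a value *shared* if all tokens hold it. The second network sharpens a shared guess for a maximum. It returns a valid lower bound even when the guess is wrong.

**Lemma A.2.** *Fix $R,\delta>0$ and an integer $J\ge1$. Suppose each token holds $f(p)\in[-R,R]$ and a shared value $c$, and let $f^*=\max_Pf$. One block of size $O(J)$ computes a shared $T\le f^*$ such that $T\ge f^*-2\delta$ whenever $|f^*-c|\le J\delta$.*

*Proof.* For $-J-1\le i\le J$ put $\tau_i=c+i\delta$ and aggregate $Z_i=\sum_p\mathrm{ReLU}(f(p)-\tau_i)$. Return
$$T=\max_i\min\{\tau_i,\ -R+2RZ_i/\delta\}.$$
If $Z_i=0$, the $i$th term is at most $-R$. If $Z_i>0$, it is at most $\tau_i<f^*$. So $T\le f^*$. If $|f^*-c|\le J\delta$, some $\tau_i$ lies in $[f^*-2\delta,f^*-\delta]$. Then $Z_i\ge\delta$, and the $i$th term equals $\tau_i$. ∎

### A.2 Proof details

#### A.2.1 Proofs from Section 3

In this subsection, implied constants depend only on $d$.

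**Proof of Proposition 3.5.** Divide each facet of $[-2,2]^d$ into closed cubical cells of side $4\cdot2^{-r_j}$, and let $Y_j$ be the set of their corners. Then $|Y_j|=O(2^{(d-1)r_j})$. Put $\delta_j=8d\,4^{-r_j}$. A level-$j$ cell has squared diameter at most $2\delta_j$.

*The network.* Using Lemma A.1 with $M=1$ and $N=2r$, compute $\kappa(p)=\frac12\sum_iG(|p_i|,1,|p_i|)$. It satisfies $|\kappa(p)-\|p\|^2/2|\le\delta_L$ and $|\kappa(p)|\le d/2$. Define
$$f_y(p)=\langle y,p\rangle-\kappa(p)\in[-3d,3d],\qquad g(y)=\max_{p\in P}f_y(p).$$

Set $T_0=0$ on $Y_0$. For $y\in Y_j$, fix a representation of $y$ as a convex combination of the corners of the smallest face of the level-$(j-1)$ subdivision that contains it. Let $c_j(y)$ be the same combination of the values $T_{j-1}$. Block $j$ applies Lemma A.2 to each $f_y$, $y\in Y_j$, with guess $c_j(y)$, $\delta=\delta_j$ and $J=5\delta_{j-1}/\delta_j$. Call the result $T_j(y)$. The last block also computes the scores
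$$s_y(p)=\mathrm{ReLU}\big(f_y(p)-T_L(y)+\delta_L\big),\qquad y\in Y_L.$$

Block $j$ has size $O(|Y_j|4^{r_j-r_{j-1}})$. The $O(r+1)$ cost of $\kappa$ is absorbed by the term $j=L$. Since $T_L(y)\le g(y)$ always holds, every column is positive somewhere.

*Correctness.* Fix a unit $u$ and a maximizer $p^*\in P$ of $\langle u,\cdot\rangle$. Let $y^*=p^*+tu$ be the point where the ray from $p^*$ in direction $u$ meets the boundary of $[-2,2]^d$. Then $t\ge1$. Consider the affine function $F(y)=\langle y,p^*\rangle-\|p^*\|^2/2$. For $p\in P$,
$$\begin{aligned}\langle y,p\rangle-\tfrac12\|p\|^2-F(y)&=-t\langle u,p^*-p\rangle+\langle y-y^*,p-p^*\rangle-\tfrac12\|p-p^*\|^2\\&\le-\langle u,p^*-p\rangle+\tfrac12\|y-y^*\|^2.\end{aligned}$$
Choose nested cells $\Gamma_0\supseteq\dots\supseteq\Gamma_L$ containing $y^*$, one at each level. For $y\in\Gamma_j$ we obtain
$$f_y(p)\le F(y)-\langle u,p^*-p\rangle+2\delta_j,\qquad F(y)-\delta_j\le g(y)\le F(y)+2\delta_j.\tag{5}$$

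We claim that $|T_j-F|\le3\delta_j$ at the corners of $\Gamma_j$. For $j=0$ this follows from $|F|\le3d$. Let $j\ge1$ and let $y$ be a corner of $\Gamma_j$. The value $c_j(y)$ uses only corners of $\Gamma_{j-1}$, and $F$ is affine. Hence $|c_j(y)-F(y)|\le3\delta_{j-1}$, and (5) gives $|c_j(y)-g(y)|\le5\delta_{j-1}=J\delta_j$. Lemma A.2 now gives $g(y)-2\delta_j\le T_j(y)\le g(y)$. Together with (5), this proves the claim.

Finally, let $y$ be a corner of $\Gamma_L$. If $s_y(p)>0$, then $f_y(p)>F(y)-4\delta_L$. By (5), $\langle u,p^*-p\rangle<6\delta_L=48d\,4^{-r}$. ∎

**Proof of Proposition 3.6.** Use Lemma A.1 with $M=16\cdot9^d/\beta$ and with the least $N$ such that $\xi:=2^{-N}\le c\,\eta\beta^{d+1}$. Here $c>0$ is a sufficiently small constant depending on $d$.

We perform $d$ elimination steps, starting from $z^0(p)=p$. Step $j$ approximately applies an affine map $A_j$ that depends on $P$. With $B_j=A_j\circ\dots\circ A_1$, we maintain three properties.

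1. $\|z^j(p)\|_\infty\le9^j$, and the first $j$ coordinates of $z^j(p)$ lie in $[-1,1]$.
2. The linear part of $B_j$ is lower triangular and invertible, with diagonal entries $1$ after position $j$.
3. $\|z^j(p)-B_jp\|=O(\xi\beta^{-j})$.

Consider step $j$, and write $z=z^{j-1}$ and $R=9^{j-1}$. By property 2, row $j$ of the linear part of $B_{j-1}$ has norm at least $1$. The width assumption and property 3 then give
$$\omega:=\max_Pz_j-\min_Pz_j\ge\beta/2.$$

*Finding two distant points.* Let $\rho=(32R/\beta)^{1/H}$. Apply Lemma A.2 to $z_j$ in $H$ successive blocks, with $J=\lceil2\rho\rceil$ and $\delta=R\rho^{-i}$ in the $i$th block. The first guess is $0$, and each later guess is the previous result. We obtain $T$ with $0\le\max_Pz_j-T\le\beta/16$.

Put $\lambda(p)=\mathrm{ReLU}(z_j(p)-T+\beta/16)\in[0,1]$ and $\Lambda=\sum_p\lambda(p)\ge\beta/16$. Only points within $\beta/8\le\omega/4$ of the maximum have positive weight. One more block computes $\Lambda$ and, for each coordinate $i$,
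$$S_i=\sum_pG\big(z_i(p),R,R\lambda(p)\big),\qquad y_i^+=G(S_i,R\Lambda,R).$$
By Lemma A.1, $|S_i|\le R\Lambda$ and $|S_i-\sum_p\lambda(p)z_i(p)|\le\xi R\Lambda$. Thus $\|y^+\|_\infty\le R$, and each coordinate of $y^+$ is within $2R\xi$ of that of $\sum_p\lambda(p)z(p)/\Lambda$.

In parallel, compute $y^-$ in the same way with weights obtained from $-z_j$. Set $v=y^+-y^-$. Then
$$v_j\ge\omega/2-4R\xi\ge\omega/3,\qquad |z_j(p)-y_j^-|\le\omega+2R\xi\le4v_j.$$

*Eliminating a coordinate.* Let $A_j$ fix the coordinates $i<j$, and set
$$(A_jz)_j=\frac{z_j-y_j^-}{4v_j},\qquad (A_jz)_i=z_i-4v_i(A_jz)_j\quad(i>j).$$
Its linear part has norm $O(1/\beta)$, and property 2 is preserved. The last block of the step also computes $z'=z^j$, by keeping the coordinates $i<j$ and putting
$$z_j'=G(z_j-y_j^-,4v_j,1),$$
$$z_i'=z_i-4G(z_j',1,\mathrm{ReLU}(v_i))+4G(z_j',1,\mathrm{ReLU}(-v_i))\quad(i>j).$$
All these calls satisfy the hypotheses of Lemma A.1. So $|z_j'|\le1$, $|z_i'|\le9R$ and $\|z'-A_jz\|=O(\xi)$. Properties 1 and 3 follow.

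*The final cloud.* Take $A=B_d$. By properties 1 and 3, the outputs lie in $\mathbb C_d$ and are within $\eta$ of $Ap$.

The linear part of $A_j$ sends the vector $v$ of step $j$ to
$$V_j=(v_1,\dots,v_{j-1},\tfrac14,0,\dots,0),$$
and the linear parts of the later maps fix $V_j$. Moreover, $v$ is within $O(\xi\beta^{-(j-1)})$ of a difference of two points of $\mathrm{CH}(B_{j-1}P)$. So $V_j$ is within $O(\xi\beta^{-d})$ of a difference of two points of $\mathrm{CH}(AP)$.

The matrix with columns $V_j$ is triangular, with diagonal $1/4$ and entries bounded by $2\cdot9^d$. Its inverse therefore has norm $O(1)$. Hence there is $c_d>0$, independent of $c$, with $\max_j|\langle u,V_j\rangle|\ge2c_d$ for all unit $u$. For small $c$ we get $\mathsf w_u(AP)\ge c_d$.

The total size is $O(H\beta^{-1/H}+N)$. This is the stated bound because $\ln(1/\beta)\le H\beta^{-1/H}$. ∎

**Proof of Theorem 3.3.** For a given $r$, take $r_j=\lceil ra_j/a_L\rceil$. By (3),
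$$(d+1)r_j-2r_{j-1}\le2r\gamma_L+d+1.$$
So the network of Proposition 3.5 has size $O(L4^{r\gamma_L})$. Note that $\gamma_L\le(d+1)/2$.

(a) Choose the least $r$ with $48d\,4^{-r}\le\alpha\varepsilon/2$. Then (4) gives (2).

(b) Let each token $p$ simulate the $2d$ tokens $(p\pm\alpha e_i)/2$, adding their messages in each block. This multiplies the size by $O(1)$. The simulated cloud $P'\subseteq\mathbb C_d$ satisfies
$$h_u(P')=\tfrac12\big(h_u(P)+\alpha\|u\|_\infty\big),\qquad \mathsf w_u(P')=\tfrac12\mathsf w_u(P)+\alpha\|u\|_\infty.\tag{6}$$
In particular, its widths are at least $\beta=\alpha/\sqrt d$.

We may assume $c_d\le1$. Apply Proposition 3.6 to $P'$ with $\eta=c_d\varepsilon/18$. Then apply Proposition 3.5 to the resulting tokens, with the least $r$ such that $48d\,4^{-r}\le\eta$. The scores select $AP'$ with slack $3\eta\le\frac\varepsilon6\mathsf w_u(AP')$. Selection with slack proportional to the width is invariant under invertible affine maps. So the same scores select $P'$ with slack $\frac\varepsilon6\mathsf w_u(P')$.

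Give $p$ the sum of the scores of its $2d$ copies. Every copy $p'$ satisfies $\langle u,p\rangle\ge2\langle u,p'\rangle-\alpha\|u\|_\infty$. By (6), the new scores select $P$ with slack
$$\tfrac\varepsilon3\mathsf w_u(P')\le\tfrac\varepsilon6(\mathsf w_u(P)+2\alpha)\le\tfrac\varepsilon2\max\{\mathsf w_u(P),\alpha\}.$$
Now (4) gives (2). Since $4^r=O(1/\varepsilon)$, the size and $k$ are as stated. ∎

**Proof of Theorem 3.1, upper bound.** Use the construction of Theorem 3.3(b) with $H=\lceil\log_2(1/\alpha)\rceil$ and a different schedule. Let $t_0=0$ and $t_{i+1}=\min\{r,\lfloor5t_i/4\rfloor+1\}$, stopping at the first $L$ with $t_L=r$. Then $L=O(\log(r+2))$. Set $r_{L-i}=r-t_i$. Since $d\ge2$, for $0\le i<L$ we have
$$(d+1)(r-t_i)-2(r-t_{i+1})\le(d-1)r+2-t_i/2.$$
The $t_i$ are distinct nonnegative integers. The sum in Proposition 3.5 is therefore $O(2^{(d-1)r})=O(\varepsilon^{-(d-1)/2})$. Normalization adds size $O(\log(1/\alpha)+\log(1/\varepsilon))$ and $O(\log(1/\alpha))$ blocks. ∎

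**Proof of Corollary 3.2.** Take $\alpha=2^{-bd}(2d)^{-d}$ in Theorem 3.1. Let $V$ be the span of the differences of points of $P$. The case $V=\{0\}$ is trivial. Otherwise, let the $j$ columns of a matrix $D$ be differences that form a basis of $V$.

The determinant of $D^TD$ is a positive integer multiple of $4^{-bj}$, and $\|D\|\le2d$. So the least singular value of $D$ is at least $2^{-bj}(2d)^{-(j-1)}$. For unit $u\in V$ this gives $\mathsf w_u(P)\ge\|D^Tu\|_\infty\ge\alpha$, and (2) becomes the kernel inequality. Since $Q\subseteq\mathrm{CH}(P)$, both widths depend only on the projection of $u$ onto $V$. The inequality therefore holds for every $u$. ∎

#### A.2.2 Proofs from Section 4

A *context* is a list $z=(z_1,\dots,z_L)$ of values for the aggregates. Given a context, we can evaluate all units at any point $x$, whether or not $x$ is in the cloud. The resulting messages and scores are ReLU networks in $(x,z)$, so they are globally Lipschitz. The message in block $j$ depends only on $x,z_1,\dots,z_{j-1}$.

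**Proof of Theorem 4.1.** Put
$$E=(L+1)^2+1,\qquad M=(2L+1)Em\le15L^3m,\qquad 2^\lambda=2^L3^{d-1}M,$$
and $r_j=\lceil(\lambda+2)a_j/2\rceil$ for $0\le j\le L$. By (3),
$$(d+1)r_j-2r_{j-1}\ge\lambda.\tag{7}$$
We will prove
$$\varepsilon\ge4^{-r_L}/(18d).\tag{8}$$
Since $4^{-r_L}\ge\frac142^{-(\lambda+2)a_L}$, this gives $2^{\lambda+2}\ge(72d\varepsilon)^{-\gamma_L}$, which implies the theorem.

*Step 1: the candidate points.* At level $j$, divide $[0,1]^{d-1}$ into cubes of side $2^{-r_j}$ and $[0,1]$ into intervals of length $4^{-r_j}$. For a *base* $y\in[0,1]^{d-1}$ and a *height* $t\in[0,1]$, define
$$x(y,t)=\Big(\frac y2,\ \frac{t-\|y\|^2}{2d}\Big),\qquad \ell_y(x)=2d\,x_d+4\sum_{i<d}y_ix_i-\|y\|^2.$$
Then
$$\ell_y(x(y',t))=t-\|y-y'\|^2.\tag{9}$$
A *site* is a point $x(y,t)$ where $y$ is the center of a level-$L$ cube and $t$ is the midpoint of a level-$L$ interval.

Let $S_0=\{-1,0\}^d$, and let $X$ consist of $S_0$ and all sites. Every $\ell_y$ is nonpositive on $S_0$ and varies by at most $9d$ on $[-1,1/2]^d\supseteq X$. Every cloud in that cube containing $S_0$ is $\frac12$-fat, and hence $\alpha$-fat.

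We describe clouds on $X$ by multiplicity vectors. Let $B\to\infty$ be an integer parameter. Until the end of this proof, implied constants may depend on the network and on $X$, but not on $B$. Put
$$N=B^E,\qquad \eta=N^{-(L+1)},\qquad b_j=(L+1)(L+1-j).$$
Fix $\tau_x\in(0,1)$, for $x\in X$, such that $1$ and the $\tau_x$ are linearly independent over $\mathbb Q$.

*Step 2: the invariant.* After stage $j\in\{0,\dots,L\}$ we will have:

- a level-$j$ interval $I_j$ with left endpoint $t_j$, and a collection of *live* level-$j$ cubes;
- a set $S_j\supseteq S_0$ and a multiplicity vector $\nu^j$ with support $S_j$;
- values $z_1,\dots,z_j$ for the first $j$ aggregates.

Let $F_j$ be the set of sites with base in a live cube and height in $I_j$. Let $\Phi_l$ be the matrix whose column $x\in X$ is the message of $x$ in block $l$, given $z_1,\dots,z_{l-1}$. We maintain the following.

(i) There are at least $2^{(d-1)r_j-j}$ live cubes. For every $y$ in a live cube, $\ell_y\le t_j$ on $S_j$. In particular, $F_j$ is nonempty and disjoint from $S_j$.

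(ii) Each $x\in F_j$ has an integer vector $v_x^j$, supported on $S_j\cup\{x\}$, with positive $x$-coordinate and entries $O(B^j)$. It satisfies $\|\Phi_lv_x^j\|=O(B^{j-l}\eta)$ for $1\le l\le j$.

(iii) If $x$ entered $S_j$ at stage $i$, then $\nu^j_x=(1+o(1))B^{b_i+\tau_x}$. In particular, the total multiplicity is $O(N)$.

(iv) For $1\le l\le j$, we have $\|z_l\|=O(N^l)$ and $\|\Phi_l\nu^j-z_l\|=O(N\eta)$.

At stage $0$, the unit cube is live and $I_0=[0,1]$. We take $v_x^0$ to be the indicator vector of $x$, and $\nu^0_x=\lceil B^{b_0+\tau_x}\rceil$ for $x\in S_0$. Steps 3–5 carry out stage $j\ge1$.

*Step 3: there are few pivots.* For $x\in F_{j-1}$ let $g_x=\Phi_jv_x^{j-1}$. By (iv) and the Lipschitz property, $\Phi_j$ has entries $O(N^{j-1})$. Hence $\|g_x\|=O(N^{L-1}B^{L-1})$.

Scan $F_{j-1}$ in order of nondecreasing height. Declare $x$ a *pivot* unless there are integers $1\le c_x\le B$ and $|c_{xp}|\le B$ with
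$$\Big\|c_xg_x+\sum_{p\text{ an earlier pivot}}c_{xp}g_p\Big\|_\infty\le\eta.\tag{10}$$

Suppose there are $\pi$ pivots. The sums $\sum_pn_pg_p$ over the pivots, with $n_p\in\{0,\dots,B\}$, are pairwise more than $\eta$ apart in $\ell_\infty$. Otherwise the last pivot at which two coefficient vectors differ would satisfy (10). These sums lie in a cube of side $O(N^L)$ in dimension at most $m$. Therefore
$$B^\pi=O\big((N^L/\eta)^m\big)=O(B^M),$$
and $\pi\le M$ for large $B$.

*Step 4: choosing a thinner layer.* Among the $4^{r_j-r_{j-1}}$ level-$j$ subintervals of $I_{j-1}$, let $I_j$ be one that contains the heights of the fewest pivots. Subdivide the live cubes to level $j$. For each pivot with height in $I_j$, discard the cube containing its base and all cubes touching that cube. By (7), the number discarded is at most
$$3^{d-1}M\,4^{r_{j-1}-r_j}\le2^{(d-1)r_j-L}.$$
There were at least $2^{(d-1)r_j-j+1}$ cubes, so at least $2^{(d-1)r_j-j}$ remain live.

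Form $S_j$ by adding to $S_{j-1}$ all pivots with height in or below $I_j$. Let $y$ lie in a live cube. On $S_{j-1}$ we have $\ell_y\le t_{j-1}\le t_j$. On pivots below $I_j$, (9) gives $\ell_y\le t_j$. A pivot with height in $I_j$ has height at most $t_j+4^{-r_j}$ and base at distance at least $2^{-r_j}$ from $y$. So (9) again gives $\ell_y\le t_j$. This proves (i).

*Step 5: fixing the next aggregate.* No $x\in F_j$ is a pivot, and all pivots scanned before $x$ belong to $S_j$. With the coefficients from (10), put
$$v_x^j=c_xv_x^{j-1}+\sum_pc_{xp}v_p^{j-1}.$$
This satisfies (ii): use (10) for $l=j$ and induction for $l<j$. Next put
$$\nu^j=\nu^{j-1}+\sum_{p\in S_j\setminus S_{j-1}}\Big\lceil\frac{B^{b_j+\tau_p}}{(v_p^{j-1})_p}\Big\rceil v_p^{j-1},\qquad z_j=\Phi_j\nu^j.$$
A new point $p$ receives multiplicity $B^{b_j+\tau_p}+O(B^{j-1})$, where $b_j\ge L+1$. Old multiplicities change by $O(B^{b_j+L})=O(B^{b_{j-1}-1})$. This proves (iii), and shows that the multiplicities on $S_j$ are positive for large $B$. For $l<j$, property (ii) gives $\|\Phi_l(\nu^j-\nu^{j-1})\|=O(N\eta)$. Also $\|z_j\|=O(N^j)$, so (iv) holds.

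*Step 6: two clouds with almost the same context.* Choose $x^*=x(y^*,t^*)\in F_L$. Let $P$ and $P'$ have multiplicities $\nu=\nu^L$ and $\nu'=\nu+v^L_{x^*}$. These differ by $O(B^L)$, while all multiplicities on $S_L$ exceed $B^{L+1}$ for large $B$. So $P$ and $P'$ are $\alpha$-fat clouds with supports $S_L$ and $S_L\cup\{x^*\}$.

For $\mu\in\{\nu,\nu'\}$, properties (ii) and (iv) give $\|\Phi_l\mu-z_l\|=O(N\eta)$. The true aggregates therefore satisfy
$$\|Z_l(\mu)-z_l\|\le O(N\eta)+O(N)\sum_{i<l}\|Z_i(\mu)-z_i\|.$$
By induction, this is $O(N^l\eta)=O(1/N)$. Thus the scores of any $x\in X$ in the two true contexts differ by $O(1/N)$.

*Step 7: the readout misses $x^*$.* The ratio (1) can amplify small differences, so one more argument is needed. Pass to an infinite sequence of $B$ along which the following are fixed: the point $x^*$, all sets $S_j$, and the on/off state of every ReLU unit at every $x\in X$ in the context of $P$. Along this sequence, every score in the context of $P$ is a fixed polynomial in $(\nu_x)_{x\in S_L}$.

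By (iii), $\nu_x=(1+o(1))B^{\beta_x}$, where the exponents $\beta_x>L+1$ are linearly independent over $\mathbb Q$. Distinct monomials thus grow with distinct exponents. So each score is constant or tends to $\pm\infty$. Within one column, the scores of different points differ by $O(1)$, by the Lipschitz property. This leaves two cases for each column.

- *All scores tend to $+\infty$, or all tend to $-\infty$.* On $P'$, the numbers $e^{s_c(x)}-1$ then have the same sign and bounded ratios. The point of $S_L$ with the largest $\beta_x$ dominates (1).
- *All scores are constant.* Since (1) is defined on $P$, some point of $S_L$ has a nonzero score. Take the one with the largest $\beta_x$. On $P'$ its total weight has magnitude $\Theta(B^{\beta_x})$. The other points of $S_L$ with nonzero score contribute $o(B^{\beta_x})$. Those with zero score contribute $O(N)\cdot O(1/N)$, and $x^*$ contributes $O(B^L)$.

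In both cases the output on $P'$ converges to a point of $S_L$. By (i), every output has $\ell_{y^*}\le t_L+o(1)$, whereas $\ell_{y^*}(x^*)=t_L+\frac124^{-r_L}$. The outputs lie in $\mathrm{CH}(P')$, so they lose at least $\frac124^{-r_L}-o(1)$ of the range of $\ell_{y^*}$ on $P'$. That range has length at most $9d$. This proves (8). ∎

**Proof of Theorem 4.2.** Suppose there are $U$ ReLU units and $4^U\le1/(20\alpha)$. In particular, $\alpha\le1/20$. For each multiple $t$ of $5\alpha$ in $[0,1/2]$, let
$$K_t=\{x:\ |x_1-tx_2|\le2\alpha,\ \ |x_i|\le1\text{ for }i\ge2\}.$$
Then $\alpha\mathbb C_d\subseteq K_t\subseteq\mathbb C_d$, and $y(t)=(t+2\alpha,1,\dots,1)$ is a vertex of $K_t$. Let $P_{t,n}$ contain $n$ copies of each vertex, and let $Z(t,n)$ be its context.

The ReLU of a polynomial in $n$ agrees with a polynomial for large $n$. By induction over the network, every preactivation at a fixed point in the context $Z(t,n)$ is eventually a polynomial in $n$. Each coordinate of $Z(t,n)$ is eventually a polynomial *with zero constant term*, because every message is counted $n$ times.

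Label each preactivation by one of four behaviors: it tends to $+\infty$, tends to $-\infty$, is eventually a nonnegative constant, or is eventually a negative constant. The *type* of $t$ is the list of the $U$ labels at $y(t)$ in the context $Z(t,n)$.

*Claim.* If $t$ and $t'$ have the same type, then $y(t')$ has those same labels in the context $Z(t,n)$.

To prove this, take the units in topological order, and suppose the labels agree at all earlier units. The current preactivation then has the form $a(x)+b(z)$, with $a$ affine and $b$ linear. The same $a$ and $b$ apply to the three pairs
$$(y(t),Z(t,n)),\qquad (y(t'),Z(t',n)),\qquad (y(t'),Z(t,n)).$$
If $b(Z(t,n))$ is a nonzero polynomial, it is unbounded and gives the first and third pairs the same label. Otherwise the common type has a constant label here, so $b(Z(t',n))$ also vanishes. The second and third preactivations then both equal $a(y(t'))$. This proves the claim.

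There are more than $1/(10\alpha)\ge2\cdot4^U$ values of $t$. So three of them share a type, say $t_-=t-5\alpha i$, $t$ and $t_+=t+5\alpha i'$, with integers $i,i'\ge1$. By the claim, for large $n$ each message in the context $Z(t,n)$ is given by a single affine function at $y(t_-)$, $y(t)$ and $y(t_+)$.

Form $P_n'$ from $P_{t,n}$ by replacing $i+i'$ copies of $y(t)$ with $i$ copies of $y(t_+)$ and $i'$ copies of $y(t_-)$. For large $n$ this cloud is still $\alpha$-fat. The replacement preserves the sum of every affine function. By induction over the blocks, $P_n'$ has exactly the context $Z(t,n)$.

In each column, the scores of the points involved are eventually polynomials in $n$ with bounded differences. If all are constant, the denominator of (1) on $P_{t,n}$ is a fixed nonzero multiple of $n$, and the replacement changes the numerator and denominator by $O(1)$. Otherwise, the numbers $e^{s_c(x)}-1$ all have the same sign and bounded ratios. In either case the replacement moves the output by $O(1/n)$.

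The outputs on $P_{t,n}$ lie in $K_t$. So the functional $x_1-tx_2$ varies by at most $4\alpha+o(1)$ over the outputs on $P_n'$. On $P_n'$ itself it takes the value $-2\alpha$ at a vertex and a value at least $7\alpha$ at $y(t_+)$. Since $4/9<1-\varepsilon$, this is a contradiction. ∎

**Proof of Theorem 3.1, lower bound.** The bound on $k$ is the classical packing argument, which we include for relaxed kernels. Let $\rho^2=20d\varepsilon$. We show $k\ge\rho^{-(d-1)}$, which is trivial if $\rho>1$.

Otherwise, use the notation of Step 1 above. Let $P$ consist of $S_0$ and the points $x(y,1)$ with $y\in(\rho\mathbb Z\cap[0,1])^{d-1}$. For each such $y$, the function $\ell_y$ equals $1$ at $x(y,1)$ and is at most $1-\rho^2$ on the rest of $P$. Fix a convex representation of each output. Some output has $\ell_y\ge1-9d\varepsilon$, so its representation puts weight more than $1/2$ on $x(y,1)$. Distinct $y$ therefore need distinct outputs, and $k\ge\rho^{-(d-1)}$.

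The size is at least $k\ge1$ and at least the number of ReLU units. Theorem 4.2 completes the proof. ∎

**Proof of Corollary 4.3.** The size is at least $m$, and $\gamma_L-(d-1)/2\ge\theta^L/2$. Theorem 4.1 therefore gives $\varepsilon^{-\theta^L/2}=O(2^LL^3)$. Hence $\log(1/\varepsilon)=O(L\theta^{-L})$, and so $L=\Omega(\log\log(1/\varepsilon))$. ∎
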